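\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\title{Computing the Expected Hypervolume Improvement\\ One Objective at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected hypervolume improvement (EHVI) is a standard infill criterion for
optimizing several expensive functions at once. Hupkens, Emmerich and Deutz showed
that it can be computed exactly for any number $m$ of objectives, and that for a
Pareto front approximation of $n$ points time $O(n^2)$ suffices if $m=2$ and
$O(n^3)$ if $m=3$. This paper gives a proof of a few lines. The EHVI in $m$
objectives is a weighted sum of $n+1$ EHVIs in $m-1$ objectives, and the weights are
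differences of ordinary expected improvements. Evaluating this recursion as it stands
takes time $O(n^m)$ and linear memory. The proof needs no grid, no lookup table, no
multiple integral and no hypervolume subroutine. The same recursion yields the known
$O(n\log n)$ bounds for $m=2,3$. It also gives an elementary proof of the lower bound
$\Omega(n\log n)$ that remains valid for positive variances.
\end{abstract}

\section{Introduction}

When several conflicting objectives are optimized, the result is a set of trade-off
solutions, whose quality is often measured by the volume that it dominates. If
function evaluations are expensive, a Gaussian process model is used to predict the
outcome of an evaluation before it is paid for \cite{jones}. A candidate can then be
rated by the volume that it is expected to add. This quantity is the \emph{expected
hypervolume improvement} (EHVI) \cite{thesis}.

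Hupkens, Emmerich and Deutz \cite{hed} gave an exact method for computing the EHVI
with any number $m$ of objectives. Their main result is that, for $n$ known points,
time $O(n^2)$ suffices for $m=2$ and time $O(n^3)$ for $m=3$, the latter with $O(n^2)$
memory. They also conjectured the bound $O(n^m)$ for larger $m$ and noted a lower bound
of $\Omega(n\log n)$. Later work confirmed the conjecture, lowered the running times
and shortened the derivation. The shortest derivations known to us \cite{zhao,deng}
have two stages. The expectation is first rewritten as a deterministic geometric
problem, and an algorithm for that problem is then built or quoted.

The contribution of this paper is a proof in one stage. We cut the improved region into
slabs along the last objective. Each slab is a prism whose height and base are
independent random variables, and the base is a hypervolume improvement with one
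objective fewer. Taking expectations gives a recursion, and this recursion already is
the algorithm.

Section \ref{prelim} fixes the notation and Section \ref{related} discusses earlier
work. Section \ref{main} proves the main result for all $m$ at once. The later
sections are not needed for it. Section \ref{two} treats two objectives and the lower
bound, and Section \ref{three} derives the $O(n\log n)$ bound for three objectives.
Section \ref{example} works through an example, and Section \ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

All $m$ objectives are maximized, and $m$ is regarded as a constant. Inequalities
between vectors are meant in every coordinate, and $p$ \emph{covers} $z$ if $z\le p$.
We write $a_+=\max(a,0)$. The standard normal density and distribution function are
denoted by $\phi$ and $\Phi$. As in \cite{hed}, arithmetic operations, comparisons and
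evaluations of $\phi$ and $\Phi$ take unit time.

\subsection{The Expected Hypervolume Improvement}

Let $r\in\RR^m$ be a reference point and let $P$ be a set of $n$ points $p\ge r$.
The points may share coordinates and may cover one another. The \emph{improved region}
of a point $y\in\RR^m$ is
\[
\{z\in\RR^m:\ r<z\le y,\ \text{no point of $P$ covers $z$}\}.
\]
Its volume $\mathrm{HI}(y,P)$ is the \emph{hypervolume improvement}, that is, the gain
in dominated volume when $y$ is added to $P$.

\begin{problem}
Let $Y=(Y_1,\dots,Y_m)$ have independent normal coordinates with means $\mu_d$ and
standard deviations $\sigma_d\ge0$. Given $P$, $r$, $\mu$ and $\sigma$, compute
$\mathrm{EHVI}=\EE\,\mathrm{HI}(Y,P)$.
\end{problem}

\subsection{One-Dimensional Expected Improvement}

\begin{definition}
The expected improvement of objective $d$ over a threshold $t$ is
$e_d(t)=\EE\,(Y_d-t)_+$. In particular $e_d(\infty)=0$.
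\end{definition}

This function can be evaluated in constant time. If $\sigma_d=0$ it equals
$(\mu_d-t)_+$. Otherwise, with $u=(\mu_d-t)/\sigma_d$, it is given by the classical
formula \cite{jones}
\begin{equation}\label{ei}
e_d(t)=\sigma_d\int_{-u}^{\infty}(s+u)\,\phi(s)\,\mathrm{d}s
      =\sigma_d\bigl(\phi(u)+u\,\Phi(u)\bigr).
\end{equation}

\section{Related Work}\label{related}

Exact computation of the EHVI began with an $O(n^3\log n)$ algorithm for two objectives
\cite{edk}, which was followed by a method for general $m$ without a stated time bound
\cite{couckuyt}. The algorithms of \cite{hed} integrate $\mathrm{HI}$ against the
normal density on each cell of a grid. For $m=3$ the integrand is split into eight
terms, which are kept up to date by means of auxiliary arrays. Coarser partitions later
gave time $O(n\log n)$ for $m=2$ \cite{emmerich16} and for $m=3$ \cite{yang17}, and
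were extended to more objectives in \cite{yang19}.

Two shorter routes to the result of \cite{hed} are the closest to this paper.
\begin{itemize}
\item Zhao, Arr\'oyave and Qian \cite{zhao} follow Feliot et al.\ \cite{feliot} and
use Fubini's theorem to write the EHVI as the integral of $\Pr(Y\ge z)$ over the
non-dominated region. They integrate this function over a box, show that the region
is a union of grid cells, and build a table with $O(n^{m-1})$ entries that recognizes
these cells in constant time. This gives time $O(n^m)$. They also give an $O(n\log n)$
algorithm for $m=3$.
\item Deng, Sun, Zhang and Li \cite{deng} prove that the EHVI is an ordinary
hypervolume improvement of transformed points; see also \cite{emmerich26}. A time bound
then follows from a separate theorem about hypervolume computation. For large $m$ the
strongest such bound is $O(n^{m/3}\,\mathrm{polylog}\,n)$, due to Chan \cite{chan}.
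\end{itemize}

The ingredients of our proof are old. Cutting along one objective is the idea of the
`hypervolume by slicing objectives' (HSO) algorithm, which goes back to Zitzler and
Knowles and is analyzed in \cite{hso}. Factorization by independence underlies all the
exact EHVI formulas above, and positive parts are used to measure truncated boxes in
\cite{daulton}. Our algorithm is, in effect, HSO run on the transformed points of
\cite{deng}. What we add is the observation that the expectation can be taken inside
the induction step of HSO. This removes the whole first stage of both routes, and also
the grid and the table of \cite{zhao}. None of the upper bounds on running time in this
paper is new.

\section{Calculating the Expected Hypervolume Improvement in Any Dimension}\label{main}

\subsection{The Recursion and its Complexity}

For $Q\subseteq P$ and $1\le d\le m$, let $H_d(y,Q)$ be the hypervolume improvement of
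$y$ over $Q$ when only the first $d$ coordinates of all vectors are kept. Put
$E_d(Q)=\EE\,H_d(Y,Q)$, so that $\mathrm{EHVI}=E_m(P)$.

\begin{theorem}\label{thm:main}
We have $E_1(Q)=e_1(t)$, where $t$ is the largest first coordinate in $Q\cup\{r\}$.
For $d\ge2$, list $Q$ as $q^1,\dots,q^k$ by ascending $d$-th coordinate, and let
\[
t_0=r_d,\qquad t_i=q^i_d\quad(1\le i\le k),\qquad t_{k+1}=\infty,\qquad
Q_i=\{q^{i+1},\dots,q^k\}.
\]
Then
\begin{equation}\label{rec}
E_d(Q)=\sum_{i=0}^{k}\bigl(e_d(t_i)-e_d(t_{i+1})\bigr)\,E_{d-1}(Q_i).
\end{equation}
These formulas compute the EHVI exactly in $O(n^m)$ time and $O(n)$ memory.
\end{theorem}

\begin{proof}
For $d=1$ the improved region is the interval $(t,y_1]$, of length $(y_1-t)_+$.

For $d\ge2$, consider the slab $t_i<z_d\le t_{i+1}$. The points $q^1,\dots,q^i$ are too
low to cover any $z$ in it, while a point of $Q_i$ covers such a $z$ exactly when it
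does so in the first $d-1$ coordinates. The part of the improved region in this slab
is therefore a prism with base volume $H_{d-1}(y,Q_i)$ over the interval
$(t_i,\min(t_{i+1},y_d)]$. Adding up the slabs gives
\begin{equation}\label{point}
H_d(y,Q)=\sum_{i=0}^{k}\bigl((y_d-t_i)_+-(y_d-t_{i+1})_+\bigr)\,H_{d-1}(y,Q_i).
\end{equation}
In each term the first factor depends only on $y_d$ and the second only on
$y_1,\dots,y_{d-1}$. For $y=Y$ the two factors are independent and nonnegative, so
taking expectations gives \eqref{rec}.

Computing $E_1$ takes time $O(n)$. Computing $E_d$ takes one sort and at most $n+1$
computations of $E_{d-1}$, hence time $O(n^d)$ by induction. One list of at most $n$
points is stored on each of the $m$ levels.
\end{proof}

The cases $m=2$ and $m=3$ are the time bounds of \cite{hed}, and the cases $m>3$ are
the bounds conjectured there. Ties and zero variances need no special treatment, since
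an empty slab has weight zero and the proof uses no density.

\subsection{Relation to Earlier Formulas}

Two known descriptions of the EHVI can be read off from the proof.

The first is the center-of-mass formula of \cite{hed}. Unrolling \eqref{point} writes
$\mathrm{HI}(y,P)$ as a sum of products with one factor for each coordinate of $y$.
Every factor is affine on each cell of the grid through $r$ and the points of $P$.
Conditioning $Y$ on a cell of positive probability keeps its coordinates independent.
The conditional mean of $\mathrm{HI}(Y,P)$ is therefore the value of $\mathrm{HI}$ at
the conditional mean of $Y$.

The second is the identity of \cite{deng}. Apply the nondecreasing map
$t\mapsto e_d(r_d)-e_d(t)$ to the $d$-th coordinates of $r$ and of the points of $P$,
for every $d$, and replace $Y$ by the constant vector $(e_1(r_1),\dots,e_m(r_m))$. The
sorting orders remain valid and the expected improvement over each threshold is
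unchanged. Theorem \ref{thm:main} therefore returns the same number, which now is an
ordinary hypervolume improvement.

\section{The 2-D Expected Hypervolume Improvement}\label{two}

For $d=2$ the maxima that determine $E_1(Q_k),\dots,E_1(Q_0)$ are obtained in a single
pass, because each set has one point more than the one before. Thus $E_2$ takes time
$O(n\log n)$, or $O(n)$ if the points are already sorted.

The formula is simplest for a \emph{staircase}, a list $s^1,\dots,s^k$ of points in
the plane whose second coordinates increase and whose first coordinates decrease. With
the sentinels $s^0=(\infty,r_2)$ and $s^{k+1}=(r_1,\infty)$, equation \eqref{rec} reads
\begin{equation}\label{stair}
E_2(\{s^1,\dots,s^k\})=\sum_{i=0}^{k}w(s^i,s^{i+1}),\qquad
w(a,b)=\bigl(e_2(a_2)-e_2(b_2)\bigr)\,e_1(b_1).
\end{equation}

\subsection{Lower Bound}

The lower bound in \cite{hed} sets $\sigma=0$ and quotes the bound of Beume et al.\
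\cite{beume} for the hypervolume in algebraic decision trees. Equation \eqref{stair}
allows a direct proof, by counting the formulas that an algorithm must be able to
return. Such uses of analytic continuation are classical \cite{shamos}; a related one
for the hypervolume appears in \cite{emmerich26b}.

Fix $r=0$, $\mu$ and $\sigma$. An algorithm for $n$ points is modeled by a finite tree
of arbitrary tests with at most three outcomes each. Every leaf returns a quotient
$f/g$ of real-analytic functions of the input coordinates, where $g\ne0$ on the inputs
that reach the leaf. This includes algebraic decision trees of any degree with rational
outputs. It also allows the output to be formed by arithmetic operations from values
of $\phi$ and $\Phi$ such as those in \eqref{ei}.

\begin{theorem}\label{thm:lower}
Let $m\ge2$. Suppose that all $\sigma_d$ are positive, or that $\sigma=0$ and
$\mu=(1,\dots,1)$. Every tree that computes the EHVI for all unsorted lists of $n$
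mutually non-dominated points has height at least $\log_3(n!/2)=\Omega(n\log n)$.
\end{theorem}

\begin{proof}
In both cases each $e_d$ is analytic with negative derivative on $(0,1)$, and
$e_d(0)>e_d(1)$. For $x\in U=(0,1)^n$, let $P$ consist of the points
$(1-x_j,x_j,1,\dots,1)$. They are mutually non-dominated if the $x_j$ are distinct.
For $d\ge3$, equation \eqref{rec} gives
$E_d(P)=(e_d(0)-e_d(1))E_{d-1}(P)+e_d(1)E_{d-1}(\emptyset)$. Hence
$\mathrm{EHVI}=\alpha E_2(P)+\beta$ with constants $\alpha>0$ and $\beta$.

For a permutation $\pi$, let $U_\pi\subseteq U$ be the open set where
$x_{\pi(1)}<\dots<x_{\pi(n)}$. By \eqref{stair}, the EHVI agrees on $U_\pi$ with a
function
\[
F_\pi(x)=\alpha\sum_{i=1}^{n-1}e_2(x_{\pi(i)})\,e_1(1-x_{\pi(i+1)})
+(\text{terms in at most one variable})
\]
that is analytic on all of $U$. For $j\ne l$, the derivative
$\partial^2F_\pi/\partial x_j\partial x_l$ is nonzero exactly when $j$ and $l$ are
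neighbors in the order $\pi$. So $F_\pi$ determines $\pi$ up to reversal, and there are
at least $n!/2$ different functions $F_\pi$.

Consider the leaves reached by some $x\in U$. For each $\pi$, the zero sets of their
finitely many functions $f-gF_\pi$ cover $U_\pi$. The zero set of an analytic function
on $U$ is either all of $U$ or closed and nowhere dense. Hence some leaf has
$f=gF_\pi$ throughout $U$. This leaf determines $F_\pi$ on the nonempty open set where
$g\ne0$, and thus on $U$. There are therefore at least $n!/2$ leaves.
\end{proof}

\section{$O(n\log n)$-time 3-D Calculations}\label{three}

For $m=3$, equation \eqref{rec} asks for $E_2(Q_n),\dots,E_2(Q_0)$, where again each
set has one point more than the one before. These values can be updated with the sweep
that is used for the hypervolume in \cite{beume,fonseca} and for the EHVI in
\cite{zhao}. We include the argument for completeness.

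\begin{theorem}
For $m\ge3$ the EHVI can be computed in $O(n^{m-2}\log n)$ time and $O(n)$ memory.
\end{theorem}

\begin{proof}
It suffices to treat $m=3$, since each further level of \eqref{rec} costs a factor
$O(n)$. Discard all points that share a coordinate with $r$, as they cover no $z>r$.
The value $E_2(Q_i)$ depends only on the maximal points of the projection of $Q_i$ to
the first two coordinates, and these form a staircase. Keep this staircase and its
sentinels in a balanced search tree, ordered by the second coordinate, and store the
sum \eqref{stair} with it.

To add a projected point $q$, find the first entry $s$ with $s_2\ge q_2$. Among all such
entries it has the largest first coordinate, so $q$ is covered by the staircase
exactly when $s_1\ge q_1$. In that case nothing changes. Otherwise, the entries covered
by $q$ are the last ones among those whose second coordinate is at most $q_2$, because
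the first coordinates decrease. Delete them one by one and insert $q$. No sentinel is
ever deleted.

Inserting an entry $b$ between $a$ and $c$ changes the sum by $w(a,b)+w(b,c)-w(a,c)$,
and deleting it changes the sum by the opposite amount. Every point is inserted at most
once and deleted at most once. Hence $O(n)$ tree operations, of cost $O(\log n)$ each,
produce all the values $E_2(Q_i)$.
\end{proof}

The sorting orders and the $O(n)$ updates depend only on $P$ and $r$. Once they have
been recorded, every further candidate $(\mu,\sigma)$ costs time $O(n)$ for $m\le3$.
This covers the batch evaluation considered in \cite{hed}.

\section{A Worked Example}\label{example}

The smallest test problem of \cite{hed} can be done by hand. It has
$P=\{(2,3,1),(3,1,2),(1,2,3)\}$, $r=0$, $\mu=(3,3,3)$ and $\sigma=(2,2,2)$. All three
objectives have the same function $e$, and the thresholds are $0,1,2,3,\infty$.
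\begin{center}
\begin{tabular}{ccclc}
$i$ & $e(t_i)$ & $e(t_i)-e(t_{i+1})$ & projection of $Q_i$ & $E_2(Q_i)$\\ \hline
0 & 3.058614 & 0.891983 & $(2,3),(3,1),(1,2)$ & 5.062333\\
1 & 2.166631 & 0.771038 & $(3,1),(1,2)$       & 6.650834\\
2 & 1.395593 & 0.597709 & $(1,2)$             & 7.871732\\
3 & 0.797885 & 0.797885 & none                & 9.355117
\end{tabular}
\end{center}
For instance, $E_2(Q_2)=(e(0)-e(2))\,e(1)+e(2)\,e(0)$. Multiplying the third column by
the last and summing gives $\mathrm{EHVI}\approx21.8129$. With $\sigma=0$ the same steps
give $2+5+7=14$. This agrees with the volume $27$ of the box $[r,\mu]$ minus the
hypervolume $13$ of $P$.

\section{Conclusion and Future Work}\label{conclusion}

The exact computation of the EHVI in time $O(n^m)$, and with it the main result of
\cite{hed}, follows from the volume of a prism and the product rule for independent
random variables. Any such result contains a hypervolume algorithm as the case
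$\sigma=0$. Our proof is the usual slicing argument for that case, with the single
additional step of taking expectations in \eqref{point}. The same recursion shows that
the complexity is $\Theta(n\log n)$ for two and three objectives.

Normality entered the upper bounds only through \eqref{ei}. They therefore hold for all
independent predictions with finite means whose expected improvements can be evaluated
in constant time. Independence, however, is used in every step of the recursion, and
it would be interesting to find an equally short treatment of correlated objectives.

\end{document}
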